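# Predictive Information in Context Characterizes Systematic Languages for Weakly Dependent Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Futrell and Hahn proposed that utterances have meaningful, contiguous parts because language limits predictive information, the mutual information between past and future. We prove a two-sided version of this proposal for prediction in context. Meanings are vectors of weakly dependent binary features whose conditional probabilities are bounded away from 0 and 1. A language is any unambiguous code, and a context reveals a random subset of the features. At every cut in the utterance, the mutual information between prefix and suffix given the context equals, up to a constant factor, an explicit distance from systematic, local expression. The factor does not depend on the number of features, the utterance length, or the alphabet. We deduce quantitative guarantees of exact concatenation and, for pairwise sources on bounded-degree graphs with non-negligible couplings, of dependency locality. Context cannot be omitted: without it, holistic codes come exponentially close to the predictive information of the code that lists the features one by one.

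## Introduction

A speaker who says *the red cup fell* spends one stretch of the utterance on a color, another on an object, and a third on an event. An equally informative code could spread all three across every sound. Futrell and Hahn [1] argued that human languages avoid such codes because they keep predictive information [2,3] low. Their evidence includes corpus studies and an exhaustive search over codes for three weighted coins, in which the optimal codes were precisely the systematic ones. Their theorems treat strings of length two and three, give identities for longer strings, and compare local with random orders.

This leaves the central implication open. When meanings have many features and every code is allowed, does low predictive information force a language to have words?

Our answer rests on three observations:

1. Predictive information depends only on the distribution of forms. Exchanging the forms of equally probable meanings leaves it unchanged.
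2. Listeners usually know part of a meaning in advance [4], and the part they know varies between occasions.
3. One language must serve on all these occasions.

The first observation produces counterexamples to the implication. The other two suggest measuring predictive information conditional on what the listener knows. For weakly dependent binary features, none of them nearly deterministic, we show that this quantity is small if and only if the language is approximately systematic and local.

## Results

### Explananda

A meaning is a vector $X\in\{0,1\}^n$ drawn from a source $\mu$. For $s\subseteq[n]$, we write $X_s$ for the features in $s$ and $\bar s$ for the complement. A **language** is an injective map $L$ from meanings to strings over a finite alphabet $\Sigma$. The cut at position $t$ splits $L(X)$ into its first $t$ letters $F_t$ (the whole string, if it is shorter) and the remainder $G_t$. Information is measured in nats.

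In a systematic language, the prefix expresses some features and the suffix expresses the others. Since word order can vary, we let the set $S$ of features assigned to the prefix be random and depend on $X$. Define

$$
\operatorname{cost}_t(S)=
\underbrace{\mathrm I[X:S]}_{\text{variable order}}
+\underbrace{\mathrm H[F_t\mid X_S,S]+\mathrm H[G_t\mid X_{\bar S},S]}_{\text{unsystematic expression}}
+\underbrace{\mathrm I[X_S:X_{\bar S}\mid S]}_{\text{nonlocality}}. \tag{1}
$$

The **distance from local systematicity** is $\Delta_t=\min_S\operatorname{cost}_t(S)$. The minimum is over conditional distributions of $S$ given $X$, and exists by compactness.

We call a source **regular**, with parameters $b>0$ and $\sigma>0$, if it satisfies two conditions.

- **(R1)** Given all other features, each value of each feature has probability at least $b$.
- **(R2)** For every $a\subseteq[n]$ and $w\in\mathbb R^n$,
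$$\mathbb E\big[e^{\langle w,\,X-\mathbb E[X\mid X_a]\rangle}\mid X_a\big]\le e^{\sigma\|w\|^2}.$$

Condition (R2) is what we mean by weak dependence. Subject to (R1), it covers weighted coins, independent bundles of boundedly many correlated features, Markov chains, and weakly coupled graphical models (Methods).

### Predictive Information in Context

When all forms have length $T$, the predictive information of a language is

$$E=\ln(T+1)+\frac1{T+1}\sum_{t=0}^T\mathrm I[F_t:G_t]. \tag{2}$$

To add context, let $A_p$ contain each feature independently with probability $p$, independently of $X$. The listener knows $C_p=(A_p,X_{A_p})$. Averaging over the amount of shared knowledge gives

$$K_t=\int_0^1\mathrm I[F_t:G_t\mid C_p]\,dp. \tag{3}$$

The **predictive information in context**, $E^{\rm ctx}$, is Eq. 2 with $K_t$ in place of $\mathrm I[F_t:G_t]$. The language itself does not depend on the context.

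### Structure from the Bottleneck

**Systematicity and locality.** Our main result, Theorem 1, states that for every regular source, language and cut,

$$\boxed{K_t\le\Delta_t\le B\,K_t,} \tag{4}$$

where $B$ depends only on $b$ and $\sigma$. For fixed-length languages, $E^{\rm ctx}-\ln(T+1)$ is therefore the average distance from local systematicity, up to a constant factor. If $K_t$ is bounded, the prefix and a set of features determine each other up to a bounded total error, however many features there are.

The allowance for variable order is necessary. Take an odd number of fair coins. State the first, then state the two halves of the remainder in an order chosen by the first. At the cut between the halves, $K_t\le\ln2$, but every fixed set has cost at least $\frac{n-1}2\ln2$.

**Concatenation.** For a regular source and any cuts $t_1<\dots<t_r$, there are a fixed partition $P_0,\dots,P_r$ of the features and fixed lexicons $f_0,\dots,f_r$ such that

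$$L(X)=f_0(X_{P_0})\cdot f_1(X_{P_1})\cdots f_r(X_{P_r}) \tag{5}$$

holds exactly with probability at least $\exp(-O(\sum_jK_{t_j}))$ (Theorem 2). This is the homomorphism property that [1] set out to explain. For $n$ independent nondegenerate coins and binary forms of length $n$, it follows that the minimizers of $E^{\rm ctx}$ are exactly the languages that give each coin its own letter.

**Dependency length.** Suppose a regular source has pairwise interactions on a bounded-degree graph, with couplings bounded away from zero. Then the best division of the features at cut $t$ separates $O(K_t)$ edges on average. Moreover, among all languages of fixed length $O(n)$ over a fixed alphabet, listing the features in an order of minimum dependency length minimizes $\sum_tK_t$ up to a constant factor and an additive $O(n)$ (Theorem 3).

**Holistic codes without context.** For every source satisfying (R1) and all large $n$, some binary language of length $n$ has $\Delta_t=\Omega(n)$ throughout the middle half of the utterance, while its value of $E$ is within $e^{-\Omega(n)}$ of that of $L(x)=x$ (Theorem 4). For independent, identically weighted coins it can be an exact minimizer among languages of length $n$. Thus Eq. 4 has no analogue for the original objective.

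**Why Eq. 4 holds.** Imagine one listener who hears only the prefix and another who hears only the suffix. When $K_t$ is small, their information about individual features must add up to nearly all that is missing from the context. Their evidence is also nearly independent. For a binary feature, these two properties force one listener to know the value and the other to know nothing. The difficulty is that a single shared bit can correlate their evidence about every feature. We handle this by describing, at low information cost, which listener knows which feature.

## Discussion

**Emergence of systematicity.** Learning-based accounts connect systematicity with compression and learnability [5,6]. Kuciński et al. [7] showed that some inductive bias is necessary for compositionality. They also proved that compositional codes are the exact optima of a noisy signaling game whose loss counts errors in features. Our channel is noiseless, and our bound applies to every code, including those far from optimal. To our knowledge, no earlier result bounds the distance from systematicity by a sequential prediction cost uniformly in the number of features.

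**Machine learning.** Theorem 4 is a discrete counterpart of the non-identifiability of nonlinear independent component analysis [8,9]. The idea of restoring identifiability through varying conditions or shared factors comes from that literature [10,11]. Work over finite alphabets has studied how nearly independent the outputs can be made for one source [12]. The robust identifiability theorem of [13] assumes an approximately isometric mixing map and has dimension-dependent constants. Theorem 1 concerns a different, discrete setting, in which the map is an arbitrary injection and the error bound is linear and dimension-free.

**Information theory.** Three devices in our proofs are borrowed. Lemma 2 adapts the entropy factorization argument of [14,15]. The use of a Gaussian observation to obtain a low-information description follows [16,17]. The uncrossing step in Theorem 3 is due to Bienstock and Seymour [18].

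**Linguistics.** Accounts based on dependency length [19] or the memory–surprisal tradeoff [20] compare orders of words that are already given. Theorem 3 allows competitors with no words at all. Eq. 1 also puts a price on flexibility: word order may depend on meaning, at a cost set by the information that the division at each cut carries.

**Limitations.** Our objective modifies that of [1]. It takes the features to be the aspects of meaning that can be known separately, so it does not derive them from the source alone. Theorem 4 shows that some such additional structure is needed. We do not treat very rare features, general multivalued features, sources that violate (R2), or stochastic speakers. The constants are large and unoptimized, and we make no empirical claim about $K_t$ in human languages.

## Methods

**From utterances to a stream.** Following [1], independent utterances are joined by delimiters and the stream is cut at a uniformly random phase $t\in\{0,\dots,T\}$. The past and the future each determine $t$, which contributes $\ln(T+1)$. Given $t$, only the current utterance links them. This proves Eq. 2. Conditioning on the current utterance's context, with $p$ uniform and known, gives $E^{\rm ctx}$.

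**Verifying regularity.** Suppose that, given any other revealed features, changing $X_i$ changes the conditional mean of $X_j$ by at most $\Gamma_{ij}$, with $\Gamma_{ii}=1$. Reveal the features in order. The $i$th martingale increment of $\langle w,X\rangle$ lies in an interval of length $\sum_j\Gamma_{ij}|w_j|$. Hoeffding's lemma then gives (R2) with $\sigma=\|\Gamma\|_{\rm op}^2/8$.

For independent bundles, $\|\Gamma\|_{\rm op}$ is at most the largest bundle size. For a Markov chain satisfying (R1), one can take $\Gamma_{ij}=(1-2b)^{|i-j|}$. For a **pairwise source** on a graph $\mathcal G$,

$$\mu(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{ij\in\mathcal G}J_{ij}x_ix_j\Big), \tag{6}$$

with $\max_i\sum_j|J_{ij}|\le4\rho<4$, Dobrushin's comparison theorem [21] allows $\Gamma=\sum_{k\ge0}M^k$, where $M_{ij}=|J_{ij}|/4$. Its norm is at most $1/(1-\rho)$.

**Conventions.** We write $x\lesssim y$ for $x\le cy$, where $c>0$ depends only on $b,\sigma$ unless stated otherwise. Contexts and separately constructed random sets are conditionally independent given $X$. Thus, for example, $\mathrm I[X:S\mid C]\le\mathrm I[X:S]$. By (R1), $\mu(x_s\mid x_a)\le e^{-b|s|}$ for disjoint $s,a$.

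**Standard tools.** The Donsker–Varadhan inequality states that

$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f. \tag{7}$$

For any function $\psi$ of sets, direct differentiation gives

$$\frac d{dp}\mathbb E\psi(A_p)=\sum_i\mathbb E\big[\psi(A_p\cup\{i\})-\psi(A_p\setminus\{i\})\big]. \tag{8}$$

Let $Y$ be a bounded random vector and $V=\sqrt\theta\,Y+N$, with $N$ an independent standard Gaussian vector. The I-MMSE identity [22] states that $\frac d{d\theta}\mathrm I[Y:V]=\frac12\mathbb E\|Y-\mathbb E[Y\mid V]\|^2$. The right side is nonincreasing in $\theta$, so

$$\mathbb E\|Y-\mathbb E[Y\mid V]\|^2\le2\,\mathrm I[Y:V]/\theta. \tag{9}$$

# Supplementary Information

## A. Basic formal results

### A.1 Information inequalities

Fix a cut and omit $t$. For any variable $Z$ that includes $S$, put

$$
\begin{aligned}
\Phi(Z)&=\mathrm I[F,X_S:G,X_{\bar S}\mid Z]\\
&=\mathrm H[F\mid X_S,Z]+\mathrm H[G\mid X_{\bar S},Z]+\mathrm I[X_S:X_{\bar S}\mid Z].
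\end{aligned} \tag{10}
$$

The equality holds because $F,G$ are functions of $X$. Thus $\operatorname{cost}(S)=\mathrm I[X:S]+\Phi(S)$. Since $(F,G)$ determines $X$,

$$\mathrm H[X_S\mid F,S]=\mathrm I[X_S:G\mid F,S]\le\Phi(S), \tag{11}$$

and likewise $\mathrm H[X_{\bar S}\mid G,S]\le\Phi(S)$.

For functions $U,U',Y$ of $X$ and any $Z,Z'$, we have

$$\big|\mathrm I[U:U'\mid Z,Z']-\mathrm I[U:U'\mid Z]\big|\le\mathrm I[X:Z'\mid Z], \tag{12}$$

$$\mathrm H[Y\mid Z]\le\mathrm H[Y\mid U,Z]+\mathrm H[Y\mid U',Z]+\mathrm I[U:U'\mid Z]. \tag{13}$$

The difference in Eq. 12 equals $\mathrm I[U:Z'\mid U',Z]-\mathrm I[U:Z'\mid Z]$, and both terms lie between $0$ and the stated bound. Eq. 13 follows from $\mathrm I[Y:U\mid Z]\le\mathrm I[Y,U':U\mid Z]$.

**Lemma 1.** *For any source and any $a\subseteq[n]$, $\mathrm I[F:G\mid X_a]\le\Delta$.*

*Proof.* By Eq. 12 and data processing, $\mathrm I[F:G\mid X_a]\le\mathrm I[X:S]+\Phi(S,X_a)$. Conditioning on $X_a$ cannot increase the entropies in Eq. 10. By the chain rule it cannot increase the last term either, because $X_a$ consists of a part of $X_S$ and a part of $X_{\bar S}$. Hence $\Phi(S,X_a)\le\Phi(S)$. ∎

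### A.2 Removing a context

For a regular source, a constant fraction of any information about the meaning survives a random context. We need a version that tolerates a change of source. Write $C_p^J$ for the context restricted to the features in $J$.

**Lemma 2.** *Let $\mu$ be regular, $p\le1/2$, and $J,J'$ disjoint. If $X$ has any law $\nu$ and $(X,V)$ is independent of $A_p$, then*

$$\mathrm I_\nu[V:X_J\mid X_{J'}]\lesssim\mathrm I_\nu[V:X_J\mid X_{J'},C_p^J]+\mathrm{KL}(\nu\|\mu).$$

*Proof.* For $a\subseteq J$, let

$$\psi(a)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_J\mid V,X_{J'},X_a)\,\|\,\mu(X_J\mid X_{J'},X_a)\big).$$

Define $\psi_i(a)$ in the same way with $X_i$ in place of $X_J$. For $i\in J\setminus a$, the chain rule gives $\psi(a)-\psi(a\cup\{i\})=\psi_i(a)$.

Let $\delta$ be the difference between the mean vectors of the two conditional laws. Eq. 7 and (R2), with $w=\delta/(2\sigma)$, show that their divergence is at least $\|\delta\|^2/(4\sigma)$. The divergence between their $i$th marginals is at most the $\chi^2$ divergence, which is at most $2\delta_i^2/b$. Therefore

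$$\sum_{i\in J\setminus a}\psi_i(a)\le\kappa\psi(a),\qquad\kappa=8\sigma/b.$$

By Eq. 8, $r(p)=\mathbb E\psi(A_p\cap J)$ satisfies $-r'(p)\le\kappa r(p)/(1-p)$. Hence $r(0)\le2^\kappa r(p)$. Finally, the chain rule for divergence gives

$$r(0)\ge\mathrm I_\nu[V:X_J\mid X_{J'}],\qquad r(p)\le\mathrm I_\nu[V:X_J\mid X_{J'},C_p^J]+\mathrm{KL}(\nu\|\mu).\quad∎$$

### A.3 A single binary feature

In the next lemma, $m$ will be the prior probability of a feature's true value, and $\alpha,\beta$ the probabilities that the two listeners assign to it.

**Lemma 3.** *For $m\in[b,1-b]$ and $\alpha,\beta\in(0,1]$, put*

$$z=\frac{(\alpha-m)(\beta-m)}{m(1-m)},\qquad d=z-\ln\frac{\alpha\beta}m.$$

*Then $d\ge0$ and $\ln\frac1\alpha+\ln\frac1\beta\le d+1+\ln\frac1b$. There is $d_0=d_0(b)>0$ such that, if $d<d_0$ and $\alpha\ge\beta$, then*

$$\alpha>1-\tfrac b2,\qquad|\beta-m|\le\tfrac b2,\qquad\ln\tfrac1\alpha+(\beta-m)^2\lesssim d.$$

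*Proof.* We have $1+z=\frac{\alpha\beta}m+\frac{(1-\alpha)(1-\beta)}{1-m}\in(0,1/b]$. This gives the bound on the two logarithms, and

$$d=[z-\ln(1+z)]+\ln\Big(1+\frac{m(1-\alpha)(1-\beta)}{(1-m)\alpha\beta}\Big).$$

The first term is $\gtrsim z^2$. The second is at least $\frac b2(1-\alpha)(1-\beta)$. Thus

$$(\alpha-m)^2(\beta-m)^2+(1-\alpha)(1-\beta)\lesssim d.$$

If $\alpha\ge\beta$, then $(1-\alpha)^2\lesssim d$. For small $d$ this gives $\alpha>1-b/2$, so $\alpha-m\ge b/2$ and $(\beta-m)^2\lesssim d$. For small $d$ we then have $|\beta-m|\le b/2$, so $1-\beta\ge b/2$ and $1-\alpha\lesssim d$. ∎

## B. Predictive information and local systematicity

We now prove Eq. 4. The result also shows that a random context is, up to a constant, as demanding as the worst fixed set of known features.

**Theorem 1.** *There is $B=B(b,\sigma)$ such that, for every regular source, language and cut,*

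$$K\le\max_{a\subseteq[n]}\mathrm I[F:G\mid X_a]\le\Delta\le BK.$$

*Proof.* The first inequality is immediate and the second is Lemma 1. We prove the third.

For a context with known set $A$, let $C^{-i}=(A\setminus\{i\},X_{A\setminus\{i\}})$. Let $m_i,\alpha_i,\beta_i$ be the conditional probabilities of the realized value of $X_i$ given $C^{-i}$, $(F,C^{-i})$ and $(G,C^{-i})$, respectively. Define $z_i,d_i$ as in Lemma 3.

Call the prefix *confident*, and set $\varphi_i=1$, if $\alpha_i\notin[b/2,1-b/2]$. Otherwise set $\varphi_i=0$. The interval is symmetric about $1/2$, so $\varphi_i$ is a function of $(F,C^{-i})$. Define $\gamma_i$ from $\beta_i$ in the same way.

Call $i$ *clean* if $d_i<d_0$. By Markov's inequality, this fails with probability $\lesssim\mathbb Ed_i$. When $i$ is clean, exactly one side is confident and its best guess is correct. Define the losses

$$\ell_i(1)=\ln\tfrac1{\alpha_i}+(\beta_i-m_i)^2,\qquad\ell_i(0)=\ln\tfrac1{\beta_i}+(\alpha_i-m_i)^2.$$

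Lemma 3 gives

$$\ell_i(e)\lesssim d_i+\mathbf 1[e\ne\varphi_i]\qquad(e\in\{0,1\}). \tag{14}$$

For the context $C_r$, write $D_r=\sum_i\mathbb Ed_i$, $\zeta_r=\sum_i\mathbb Ez_i$ and $k(r)=\mathrm I[F:G\mid C_r]$. By injectivity,

$$k(r)=\mathrm H[X\mid C_r]-\mathrm H[X\mid F,C_r]-\mathrm H[X\mid G,C_r].$$

Eq. 8 and the chain rule give $k'(r)=\sum_i\mathbb E\ln\frac{m_i}{\alpha_i\beta_i}$. Therefore

$$D_r=k'(r)+\zeta_r. \tag{15}$$

Fix $p\in[1/4,1/2]$, and set

$$q=2p-p^2\le\tfrac34,\qquad D=D_p+D_q,\qquad h(p)=k(p)+k(q).$$

**Step 1: The confident side hardly depends on the context.** Take independent copies $A,A'$ of $A_p$. Their union $A''$ has the law of $A_q$. Primes will indicate which set is used.

The event $\{\varphi_i=1,\varphi_i''=0\}$ and the prefix's guess under $A$ are determined by $F$, $A$, $A'$ and $X_{A''\setminus\{i\}}$. Given these variables, on that event, the guess is wrong with probability at least $b/2$. A wrong confident guess means that $i$ is not clean under $A$. Hence

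$$\Pr[\varphi_i=1,\varphi_i''=0]\lesssim\mathbb Ed_i.$$

The same holds for $\gamma$. If $i$ is clean under both $A$ and $A''$, then $\{\varphi_i=0,\varphi_i''=1\}$ implies $\{\gamma_i=1,\gamma_i''=0\}$. It follows that $\sum_i\Pr[\varphi_i\ne\varphi_i'']\lesssim D$.

Let $Y_i=Y_i(X)$ be the more probable value of $\varphi_i$ given $X$. The variables $\varphi_i,\varphi_i'$ are independent and identically distributed given $X$. Since $\min(x,1-x)\le2x(1-x)$,

$$\Pr[Y_i\ne\varphi_i]\le\Pr[\varphi_i\ne\varphi_i']\le2\Pr[\varphi_i\ne\varphi_i''].$$

Consequently, in each of the contexts $C_p$ and $C_q$,

$$\sum_i\big(\Pr[Y_i\ne\varphi_i]+\Pr[Y_i\ne1-\gamma_i]\big)\lesssim D. \tag{16}$$

**Step 2: The assignment $Y$ has a low-information approximation.** For $\theta>0$, let $V=\sqrt\theta\,Y+N$ as in Eq. 9, and put $R=\mathrm I[X:V]=\mathrm I[Y:V]$. With $C=C_p$,

$$
\begin{aligned}
\mathrm I[X:V\mid C]&=\mathrm I[X:V\mid F,C]+\mathrm I[F:V\mid C]\\
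&\le\mathrm I[X:V\mid F,C]+\mathrm I[X:V\mid G,C]+k(p).
\end{aligned}
$$

The vector $\varphi$ is a function of $(F,C)$. Comparing the law of $V$ given $X$ with a unit Gaussian centered at $\sqrt\theta\,\varphi$ gives

$$\mathrm I[X:V\mid F,C]\le\tfrac\theta2\,\mathbb E\|Y-\varphi\|^2.$$

The same argument applies to $G$ with $1-\gamma$. By Eq. 16 and Lemma 2 with $\nu=\mu$,

$$R\lesssim k(p)+\theta D. \tag{17}$$

Define $S=\{i:\Pr[Y_i=1\mid V]>1/2\}$. Then $\mathrm I[X:S]\le R$, and Eq. 9 gives $\sum_i\Pr[\mathbf 1_{i\in S}\ne Y_i]\le4R/\theta$. Let $W_r=\sum_i\mathbb E\,\ell_i(\mathbf 1_{i\in S})$, evaluated in the context $C_r$. Eqs. 14, 16 and 17 yield

$$W_r\lesssim D+k(p)/\theta\qquad(r=p,q). \tag{18}$$

The implied constants do not depend on $\theta$.

**Step 3: Bounding $D$.** Let $r\in\{p,q\}$ and $C=C_r$, with known set $A$. Put

$$u=\mathbb E[X\mid F,C]-\mathbb E[X\mid C],\qquad v=\mathbb E[X\mid G,C]-\mathbb E[X\mid C].$$

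For $i\notin A$, we have $z_i=u_iv_i/\operatorname{Var}(X_i\mid C)$ and $v_i^2=(\beta_i-m_i)^2$. By Jensen's inequality and (R2), $\mathbb E[e^{\langle w,u\rangle}\mid C]\le e^{\sigma\|w\|^2}$ for every fixed $w$.

For $\lambda>0$, set $w_i=\lambda v_i/\operatorname{Var}(X_i\mid C)$ if $i\in S\setminus A$, and $w_i=0$ otherwise. This vector is a function of $(G,S,C)$, while $u$ is a function of $(F,C)$. Given $C$, apply Eq. 7 to the joint law of $F$ and $(G,S)$ against the product of their marginals. This gives

$$\mathbb E\big[\langle w,u\rangle-\sigma\|w\|^2\big]\le\mathrm I[F:G,S\mid C]\le k(r)+R.$$

The event $i\notin A$ has probability $1-r\ge1/4$ and is independent of $(X,S,A\setminus\{i\})$. Hence

$$\sum_i\mathbb E[z_i\mathbf 1_{i\in S}]\lesssim\frac{k(r)+R}\lambda+\lambda W_r.$$

Exchanging $F$ and $G$ gives the same bound for the indices outside $S$. Now take $\theta=\lambda^2$. By Eqs. 17 and 18, there is $c_1=c_1(b,\sigma)$ such that

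$$\zeta_r\le c_1\big(h(p)/\lambda+\lambda D\big)\qquad(r=p,q).$$

Since $q'=dq/dp\in[1,3/2]$ and $D_q\ge0$, Eq. 15 gives

$$D\le D_p+q'D_q\le h'(p)+\tfrac52c_1\big(h(p)/\lambda+\lambda D\big).$$

Choose $\lambda=1/(5c_1)$. As $D$ is finite, we can absorb the last term and obtain, with $c_2=c_2(b,\sigma)$,

$$D\le2h'(p)+c_2h(p). \tag{19}$$

With $\lambda$ now fixed, we also have $R+W_p\lesssim D+h(p)$.

**Step 4: Bounding the cost of $S$.** Let $C=C_p$. Entropy is at most cross-entropy against the product of the single-feature posteriors, so

$$\mathrm H[X_S\mid F,S,C]+\mathrm H[X_{\bar S}\mid G,S,C]\le W_p.$$

Together with Eq. 12, this gives

$$\Phi(S,C)\le\mathrm I[F:G\mid S,C]+W_p\le k(p)+R+W_p.$$

To remove $C$, condition on $S=s$. Let $\nu$ be the resulting law of $X$ and $\rho_s=\mathrm{KL}(\nu\|\mu)$. The average of $\rho_s$ is $\mathrm I[X:S]\le R$. Lemma 2 gives

$$\mathrm H_\nu[F\mid X_s]=\mathrm I_\nu[F:X_{\bar s}\mid X_s]\lesssim\mathrm H_\nu[F\mid X_s,C]+\rho_s,$$

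and similarly for $G$. Two further applications give

$$\mathrm I_\nu[X_s:X_{\bar s}]\lesssim\mathrm I_\nu[X_s:X_{\bar s}\mid C^s]+\rho_s\lesssim\mathrm I_\nu[X_s:X_{\bar s}\mid C]+\rho_s.$$

The first uses $J=s$ and $J'=\varnothing$. The second fixes $A\cap s$ and uses $J=\bar s$ and $J'=A\cap s$. Averaging over $s$, we find

$$\Delta\le\operatorname{cost}(S)\lesssim\Phi(S,C)+R\lesssim D+h(p)\le2h'(p)+(c_2+1)h(p).$$

This holds for every $p\in[1/4,1/2]$. Multiply by $(p-\frac14)(\frac12-p)$ and integrate by parts. The boundary terms vanish, $h\ge0$ and $q'\ge1$, so

$$\Delta\lesssim\int_{1/4}^{1/2}h(p)\,dp\le2K.\quad∎$$

## C. Exact concatenation

Theorem 1 provides a random division of the features at each cut. These divisions can be combined into one fixed partition.

**Theorem 2.** *For a regular source, any language, and any cuts $t_1<\dots<t_r$, there are a partition $P_0,\dots,P_r$ of $[n]$, with empty parts allowed, and functions $f_0,\dots,f_r$ such that the successive pieces $Y_0,\dots,Y_r$ of $L(X)$ satisfy*

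$$\Pr\big[Y_j=f_j(X_{P_j})\text{ for all }j\big]\ge\exp\Big(-B'\sum_{j=1}^rK_{t_j}\Big),$$

*where $B'$ depends only on $b,\sigma$.*

*Proof.* Index the cuts by $j$, and take optimal sets $S_j$ that are conditionally independent given $X$. Add cuts at the two ends of the utterance, with $S_0=\varnothing$ and $S_{r+1}=[n]$. Both have cost zero. For $0\le j\le r$, put

$$Z_j=(S_j,S_{j+1}),\quad M_j=S_{j+1}\setminus S_j,\quad N_j=S_j\setminus S_{j+1},\quad\delta_j=\Delta_j+\Delta_{j+1}.$$

Then $\mathrm I[X:Z_j]\le\delta_j$. By Eq. 12, the quantity $\Phi(Z_j)$ for cut $j$ is also at most $\delta_j$.

The piece $Y_j$ is a function of $G_j$ and also of $F_{j+1}$. Apply Eq. 13 conditional on $(X_{M_j},Z_j)$, with $U=X_{\bar S_j}$ and $U'=X_{S_{j+1}}$. The two entropies sum to at most $\delta_j$, and the mutual information is at most $\mathrm I[X_{\bar S_j}:X_{S_j}\mid Z_j]\le\delta_j$. Thus

$$\mathrm H[Y_j\mid X_{M_j},Z_j]\le2\delta_j.$$

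Next apply Eq. 13 to $X_{N_j}$ with $U=F_j$ and $U'=G_{j+1}$. By Eq. 11, and because $G_{j+1}$ is a function of $G_j$, we get $\mathrm H[X_{N_j}\mid Z_j]\le2\delta_j$. By (R1) and the chain rule for divergence,

$$b\,\mathbb E|N_j|\le\mathbb E[-\ln\mu(X_{N_j})]\le\mathrm H[X_{N_j}\mid Z_j]+\mathrm I[X:Z_j]\le3\delta_j.$$

Assign each feature to the first $M_j$ that contains it, obtaining a partition $(P_j)$. Along the sequence $S_0,\dots,S_{r+1}$, each feature enters once more than it leaves. Hence $\sum_j|M_j\setminus P_j|=\sum_j|N_j|$. Dropping a feature from the conditioning costs at most $\ln2$. With $Z=(S_1,\dots,S_r)$, Theorem 1 therefore gives

$$\mathrm I[X:Z]+\sum_j\mathrm H[Y_j\mid X_{P_j},Z]\le B'\sum_jK_{t_j}.$$

So some value of $Z$ fixes a partition and a conditional law $\nu$ with

$$\mathrm{KL}(\nu\|\mu)+\sum_j\mathrm H_\nu[Y_j\mid X_{P_j}]\le B'\sum_jK_{t_j}.$$

Draw every lexical entry $f_j(x_{P_j})$ independently from $\nu(Y_j\mid x_{P_j})$, choosing arbitrarily where this is undefined. The expected probability of success under $\mu$ is at least

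$$\mathbb E_\nu\Big[\frac{\mu(X)}{\nu(X)}\prod_j\nu(Y_j\mid X_{P_j})\Big]\ge\exp\Big(-B'\sum_jK_{t_j}\Big),$$

by Jensen's inequality. Some choice of lexicons attains this bound. ∎

**Remark.** For independent nondegenerate coins and binary forms of length $n$, listing the coins gives $K_t=0$ at every cut. Every minimizer of $E^{\rm ctx}$ therefore satisfies Eq. 5 for all meanings, with one letter per piece. Injectivity forces $|P_j|=1$. The minimizers are exactly the $2^nn!$ languages obtained by permuting and negating features.

## D. Dependency length

Let $\partial s$ be the set of edges of $\mathcal G$ with exactly one endpoint in $s$. The minimum dependency length is

$$\mathrm{DL}(\mathcal G)=\min_\pi\sum_{ij\in\mathcal G}|\pi(i)-\pi(j)|,$$

where $\pi$ ranges over orders of the features. For any order, the sum equals the total of $|\partial s|$ over its initial segments $s$.

**Theorem 3.** *Let $\mu$ be a regular pairwise source (Eq. 6) on a graph of degree at most $d_{\max}$, with $|J_{ij}|\ge\eta>0$ on every edge. With constants depending only on $b,\sigma,d_{\max},\eta,|\Sigma|$:*

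1. *At any cut of any language, an optimal set satisfies $\mathbb E|\partial S_t|\lesssim K_t$.*
2. *Every language of fixed length $T$ satisfies $\mathrm{DL}(\mathcal G)\lesssim T+\sum_tK_t$.*
3. *Listing the features in an order of minimum dependency length gives $\sum_tK_t\lesssim\mathrm{DL}(\mathcal G)$.*

*Proof of (1).* By Theorem 1 and averaging over $S_t$, it suffices to show that every law $\nu$ and set $s$ satisfy

$$|\partial s|\lesssim\mathrm I_\nu[X_s:X_{\bar s}]+\mathrm{KL}(\nu\|\mu).$$

Greedily choose from $\partial s$ an induced matching of $\mathcal G$ with at least $|\partial s|/(2d_{\max}^2)$ edges. Condition on all unmatched features, which increases neither term on average. The conditional source $\mu'$ is a product of laws $\mu_e$ on the matched pairs.

The $2\times2$ matrix of entrywise square roots $\sqrt{\mu_e}$ has Frobenius norm $1$. Its determinant has absolute value at least $c=b^2(1-e^{-\eta/2})$. Its squared operator norm is therefore at most $1-c^2$.

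Let $\nu_1,\nu_2$ be the marginals of the conditional law $\nu'$ on the two sides of $s$. By Jensen's inequality,

$$\mathrm{KL}(\nu'\|\nu_1\otimes\nu_2)+\mathrm{KL}(\nu'\|\mu')\ge-2\ln\sum_{x,y}\sqrt{\nu_1(x)\mu'(x,y)\nu_2(y)}\ge-2\ln\big\|\sqrt{\mu'}\big\|_{\rm op}.$$

Operator norms multiply under tensor products, so each matched edge contributes at least $c^2$.

*Proof of (2).* We first show that features cannot enter the prefix much faster than letters do. Take optimal sets $S_t$ that are conditionally independent given $X$, with $S_0=\varnothing$ and $S_T=[n]$. Define

$$e_t=\Big[\ln\frac{\Pr(S_t\mid X)}{\Pr(S_t)}\Big]_+-\ln\Pr(F_t\mid X_{S_t},S_t)-\ln\Pr(X_{S_t}\mid F_t,S_t).$$

The negative part of the log likelihood ratio has expectation at most $1$. Eq. 11 thus gives $\mathbb Ee_t\le2\Delta_t+1$.

For $t<u$ and fixed sets $s,s'$, put $M=s'\setminus s$ and

$$Q(x_M\mid x_s)=|\Sigma|^{-(u-t)}\sum_f\sum_{y\in\Sigma^{u-t}}\Pr(F_t=f\mid x_s,S_t=s)\Pr(x_M\mid F_u=fy,S_u=s'),$$

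with undefined terms set to zero. This sums to at most $1$ over $x_M$, so (R1) gives $\mathbb E_\mu[e^{b|M|}Q(X_M\mid X_s)]\le1$. Average over $s,s'$ drawn independently from the laws of $S_t,S_u$. Then change measure to the joint law of $(X,S_t,S_u)$, and keep only the term of $Q$ with the true $f,y$. The result is

$$\mathbb E\exp\big(b|S_u\setminus S_t|-(u-t)\ln|\Sigma|-e_t-e_u\big)\le1.$$

Let $\xi_T=0$ and, for $t<T$,

$$\xi_t=\max_{u>t}\big[b|S_u\setminus S_t|-(u-t)(1+\ln|\Sigma|)-e_t-e_u\big]_+.$$

Summing over $u$ shows that $\mathbb Ee^{\xi_t}\le2$. Put $g_t=1+e_t+\xi_t+|\partial S_t|$. Then $g_T=1$, $\mathbb Eg_0^2\lesssim1$ and $\mathbb Eg_t\lesssim1+K_t$. For all $t<u$,

$$|S_u\setminus S_t|\lesssim(u-t)+g_t+g_u.$$

Fix an outcome with $g_0^2+\sum_tg_t\lesssim T+\sum_tK_t$.

Starting from $v_0=0$, let $v_{j+1}$ be the first $u>v_j$ with $g_u\le u-v_j$. This process ends at $T$. The gaps $l_j=v_{j+1}-v_j$ satisfy

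$$g_{v_{j+1}}\le l_j,\qquad l_j^2\le4\sum_{v_j<u\le v_{j+1}}g_u.$$

Pass from $S_{v_j}$ to $S_{v_{j+1}}$ by adding the missing features one at a time and then deleting the surplus in one step. The number of steps and each boundary size are $\lesssim l_j+g_{v_j}$. We obtain a sequence of sets from $\varnothing$ to $[n]$ that gains at most one feature per step and has total boundary

$$\lesssim g_0^2+\sum_jl_j^2\lesssim T+\sum_tK_t.$$

It remains to make the sequence increasing, which we do as in [18]. Among sequences with the same length and endpoints that gain at most one feature per step, minimize total boundary and then total size. Suppose consecutive sets satisfy $U\not\subseteq U'$, so that neither is an endpoint. Replacing $U'$ by $U\cup U'$ is allowed, so $|\partial(U\cup U')|\ge|\partial U'|$. Submodularity of the edge boundary then gives $|\partial(U\cap U')|\le|\partial U|$. Replacing $U$ by $U\cap U'$ is also allowed, and contradicts minimality.

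The minimizing sequence is therefore increasing. It contains every initial segment of some order, so its total boundary is at least $\mathrm{DL}(\mathcal G)$.

*Proof of (3).* For an initial segment $s$ of size $t$, Lemma 1 gives $K_t\le\mathrm I[X_s:X_{\bar s}]$. Let $\tilde\mu$ be the source with the edges of $\partial s$ deleted, which is a product across the cut. By (R1), $|J_{ij}|\le2\ln(1/b)$. Hence $\mathrm I[X_s:X_{\bar s}]\le\mathrm{KL}(\mu\|\tilde\mu)\lesssim|\partial s|$. Sum over $t$. ∎

## E. Holistic codes without context

The final result exchanges forms among meanings of almost equal probability.

**Theorem 4.** *For each $b$ there is $c>0$ such that, for all large $n$ and every source satisfying (R1), some binary language $L$ of length $n$ has*

$$|E(L)-E(\mathrm{id})|\le e^{-cn},\qquad\Delta_t(L)\ge cn\quad\text{for }n/4\le t\le3n/4,$$

*where $\mathrm{id}(x)=x$. For independent, identically distributed features, one can take $E(L)=E(\mathrm{id})$.*

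*Proof.* Let $\varepsilon=b/16$ and $\delta=e^{-\varepsilon n}$. Group meanings by the value of $\lfloor-\ln\mu(x)/\delta\rfloor$. Since $\mu(x)\ge b^n$, there are $O(n/\delta)$ classes. Let $L$ permute each class uniformly and independently at random.

The law of $L(X)$ is within a factor $e^{\pm\delta}$ of $\mu$ at every point. The entropies of the prefix, suffix and whole form therefore change by $O(n\delta)$, and so does $E$. For independent, identically distributed features, group by Hamming weight instead. The law is then unchanged.

Classes of mass below $\delta^2$ have total mass $O(n\delta)$. In any other class, the fraction of strings with a specified prefix or suffix of length at least $n/4$ is at most $\rho=e^\delta\delta^{-2}e^{-bn/4}$.

Fix a set $J$ of $\lfloor\varepsilon n\rfloor$ features. Call $x$ *bad* if some other meaning that agrees with $x$ outside $J$ has the same prefix or the same suffix as $x$ at a cut in $[n/4,3n/4]$. By a union bound, the expected mass of bad meanings is at most

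$$O(n\delta)+2n\,2^{|J|}\rho=o(1).$$

Fix $L$ for which the bad mass is $o(1)$. At each of these cuts, $\mathrm H[X\mid F_t,X_{\bar J}]$ and $\mathrm H[X\mid G_t,X_{\bar J}]$ are $o(n)$. Lemma 1 gives

$$\Delta_t\ge\mathrm I[F_t:G_t\mid X_{\bar J}]=\mathrm H[X_J\mid X_{\bar J}]-o(n)\ge b|J|-o(n).\quad∎$$

**Remark.** This construction nearly preserves the entire distribution of forms. No objective that is insensitive to exponentially small changes in that distribution can separate these holistic codes from the systematic one.
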